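# The Limits of Model Averaging: Tight Non-Convex Bounds for Device Selection and Association in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Federated Learning (FL) frameworks such as Async-HFL train with two operations, local gradient steps and convex combinations of models. They seek speed by tuning mixing weights, device selection and device-gateway association. We determine how much such tuning can achieve for $L$-smooth non-convex losses with initial gap $\Delta$ and step sizes at most $1/L$. Our lower bound covers every scheme built from the two operations, even one that knows all losses and future delays and runs unlimited local and gateway epochs. For every participation trace and every bound on the Gram matrix of the centered device gradients, an online rule matches it up to a universal constant. This requires that the devices behind any one gateway upload carry at most half of every nearly unbiased weighting. For unrestricted heterogeneity, fixed links and small $\epsilon$, we deduce that the optimal wall-clock time to reach gradient norm $\epsilon$ is $\Theta(A^*L\Delta/\epsilon^2)$, where $A^*$ is the value of a minimum-cost matching. A fixed association that never reads a gradient attains it. Methods with control variates or momentum lie outside the class.

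## 1 Introduction

Many IoT deployments have three tiers: devices, gateways and a cloud. Async-HFL [1] trains on such networks by mixing each arriving model into the current one, at both upper tiers. It selects devices and associates them with gateways through two integer programs, guided by a gradient-based *learning utility*. After $H$ cloud, $Z$ gateway and $E$ device epochs, its theorem bounds the squared gradient norm by a term proportional to $1/(HZE)$ plus a constant $\Xi$.

This design leaves three questions open:

- **(Q1) Aggregation.** How small can the two terms become under the best weights and epoch counts?
- **(Q2) Device selection.** How much can knowledge of the gradients help?
- **(Q3) Association.** What should the cloud optimize under latency and bandwidth limits?

A lower bound for one update rule cannot answer them, because each question asks about changing the rule. We therefore bound all *averaging schemes*: those that only take gradient steps of size at most $1/L$ and form convex combinations. Our contributions, for $N$ devices with smooth non-convex losses, are:

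- **The optimal error on each trace.** We define a number of effective rounds $R_H(\eta)$, which depends on the trace and on the device weightings with bias at most $\eta$. The optimal worst-case squared gradient norm is $\Theta(\eta_*^2)$, where $\eta_*^2=L\Delta/(R_H(\eta_*)+1)$. The lower bound assumes that no single gateway session is close to self-sufficient (Theorems 1 and 2, Corollary 3).
- **A limit on selection.** If device gradients lie within $\zeta\ge20\epsilon$ of the global gradient and $\epsilon$ is small, the worst-case number of uploads is $\Theta(\min\{N,\zeta^2/\epsilon^2\}\,L\Delta/\epsilon^2)$. Clairvoyant selection gains only a constant factor over uniform sampling (Theorem 5).
- **The optimal association.** For unrestricted heterogeneity, progress is limited by the *harmonic* mean of the devices' upload counts. With fixed links, an instantaneous backhaul and small $\epsilon$, one matching is within a constant factor of all adaptive selection and re-association in the worst case (Theorem 6).

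**Relationship with other FL research.** The devices in our hard instance differ only by linear terms. One round of gradient correction [7, 16] removes such differences, after which a single device can solve the problem alone. The bounds thus measure the cost of averaging itself.

Section 2 reviews earlier work, Section 3 defines the models, and Section 4 gives a motivating example. Section 5 states the results and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Bounds for particular methods.** Lower bounds for Local SGD appear in [6, 7, 8], and [8] includes an instance whose clients differ by linear terms. SGD with adaptive steps is treated in [9], and shuffling with arbitrary permutations in [10]. These results fix the form of the update. To our knowledge, no earlier bound covers arbitrary averaging with clairvoyant selection and association.

**Bounds for oracle models.** Chain constructions [11, 12] limit algorithms by hiding information, so they do not constrain a scheduler that knows the losses. The heterogeneous time bounds of [13, 14] assume only that the average loss is smooth, and their deterministic term is set by the slowest worker. The harmonic mean of sample counts appears there in the variance term. With individually smooth losses, unrestricted randomized algorithms need $\Theta(N+\sqrt N L\Delta/\epsilon^2)$ gradients [15]. Theorem 5 shows that averaging cannot attain this rate.

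**Asynchronous upper bounds.** Caching one model per device comes from MISO [17] and DAve-RPG [18]. MIFA [20] has guarantees in terms of average inactivity. Our weights are closest to those of Wu et al. [19], who limit the step mass accumulated over the *largest* delay. We limit a weighted mean over devices, which amounts to replacing the maximum in Lamport's clock [21] by a mean.

**Selection and association.** DivFL [22] selects devices whose gradients approximate the global one, and [23] schedules by the age of updates. Our matching and its rounding analysis adapt classical scheduling ideas [24, 25].

## 3 Background

### 3.1 Learning Model

There are $N\ge4$ devices with losses $f_i$, and $F=\frac1N\sum_i f_i$. Let $u$ be the uniform probability vector and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For a set $S$ of devices, write $p(S)=\sum_{i\in S}p_i$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $F(\omega_0)-\inf F\le\Delta$.

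The learning utility of [1] is computed from inner products of device gradients. We describe heterogeneity through the same information.

**Assumption 2 (Gram bound).** For a matrix $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$, and for all $q\in\mathbb R^N$ and all $\omega$,
$$\Big\|\sum_i q_i\big(\nabla f_i(\omega)-\nabla F(\omega)\big)\Big\|^2\le q^\top\Sigma q .$$

The *balanced weightings* $P(\eta)$ are the probability vectors with $p^\top\Sigma p\le\eta^2$. They always include $u$. If $\Sigma=\zeta^2\Pi$, then $\|\nabla f_i-\nabla F\|\le\zeta$, and $p\in P(\eta)$ means $\|p-u\|\le\eta/\zeta$.

### 3.2 System Model

**Traces.** At cloud epoch $h\in\{1,\dots,H\}$, a gateway delivers a *session*. The session uses a set $S_h$ of devices and is based on a download from cloud epoch $\tau_h<h$. The sequence $(S_h,\tau_h)$ is the *trace*. Staleness may be unbounded, and devices may change gateways.

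**Latency and bandwidth.** Only Section 4 and Theorem 6 use physical time. Each device has at least one feasible link, and links are fixed. A *job* on link $(i,j)$ consists of a download, any amount of local training, and an upload. It may be given any duration $D\ge\ell_{ij}$, during which it uses data rate $M/D$, where $M$ is the model size. A device runs one job at a time, and the total rate at gateway $j$ is at most $B_j$. Put $\mu_j=M/B_j$. We assume $\ell_{ij}\ge\mu_j$, so that a single job fits. Gateway-cloud communication takes no time.

### 3.3 Averaging Schemes

An averaging scheme creates models by two operations:

- **Step:** device $i$ maps an available model $\omega$ to $\omega-\gamma\nabla f_i(\omega)$, with $0\le\gamma\le1/L$.
- **Average:** any node forms a convex combination of available models.

Training begins with a warm-up, as in [1]: each device takes one step from $\omega_0$, and the cloud holds the results at epoch $0$. Session $h$ starts with every model that the cloud holds at epoch $\tau_h$. It performs any finite number of averages and of steps by devices in $S_h$. All its models reach the cloud at epoch $h$, and the cloud may average anything it holds. Every choice may depend on the losses and on the whole trace.

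Async-HFL is an averaging scheme when $\gamma\le1/(L+\rho)$, where $\rho$ is its regularization weight. Its aggregations are convex combinations, and its local update with anchor $\omega'$ equals
$$(1-\gamma\rho)\Big(\omega-\frac{\gamma}{1-\gamma\rho}\nabla f_i(\omega)\Big)+\gamma\rho\,\omega' .$$
Here $S_h$ consists of the devices the gateway has heard from since its previous upload, and $\tau_h$ is its latest download. The same step-size condition covers FedAvg [2], FedProx [3], FedAsync [4] and hierarchical FedAvg [5]. The lower bounds also apply to local SGD, since all samples on a device may have the same loss.

## 4 A Motivating Example

The association program of [1] maximizes the smallest total utility at a gateway, minus a positive multiple of the largest load $\sum_i M/(\ell_{ij}B_j)$. Take two gateways with $B_j=NM$ and an even number of devices with equal positive utilities. Half the devices have latency $1$ to the first gateway and $K>1$ to the second. For the other half the latencies are reversed.

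Consider assignments that give the emptier gateway $k$ devices. Their largest load is minimized only when both gateways get exactly $k$ slow links. Hence every optimal solution uses only slow links.

By Theorem 6 below, no averaging scheme on those links beats worst-case time $\Omega(KL\Delta/\epsilon^2)$. The fast links achieve $O(N+L\Delta/\epsilon^2)$. The choice of objective can therefore cost an unbounded factor.

## 5 Tight Bounds for Averaging

### 5.1 Overview

Fix a nonempty compact set $P$ of probability vectors. Each device has a stamp $c_i$, starting from $c_i(0)=0$, and $R_0=0$. For $h\ge1$, define
$$c_i(h)=\begin{cases}\max\{c_i(h-1),\,R_{\tau_h}+1\},& i\in S_h,\\ c_i(h-1),&i\notin S_h,\end{cases}\qquad R_h=\max_{p\in P}\langle p,c(h)\rangle. \tag{1}$$
We call $R_h$ the number of *effective rounds*, and write $R_h(\eta)$ when $P=P(\eta)$. By induction,
$$c_i(h)\le R_{h-1}+1,\qquad 0\le R_h-R_{h-1}\le1. \tag{2}$$

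Under full synchronous participation, $R_h=h$. For $P=\{u\}$, it is the mean stamp. If devices form equal groups with identical losses, $P$ can contain all weightings that treat the groups equally. Then only the freshest device in each group matters, which shows how gradient information can help.

### 5.2 Lower Bound

**Assumption 3 (No self-sufficient session, at level $\eta$).** For every $h$ and every $p\in P(\eta)$, we have $p(S_h)\le1/2$.

Some condition of this kind is necessary. A session containing the support of some $p\in P(\eta)$ can approach accuracy $\eta$ on its own, within one cloud epoch.

**Theorem 1.** *Fix $L,\Delta,\Sigma$ and $0<\epsilon^2\le L\Delta/136$. There are losses on $\mathbb R^{N+1}$ that satisfy Assumptions 1 and 2, differ only by linear terms, and have the following property. On every trace that satisfies Assumption 3 at level $5\epsilon$ and has*
$$R_H(5\epsilon)+1\le\frac{L\Delta}{136\,\epsilon^2},$$
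*every model created by any averaging scheme has $\|\nabla F\|\ge\epsilon$.*

The instance does not depend on the trace, so the theorem covers adaptive selection and association.

The instance is a long slope crossed by walls, with a narrow passage along its axis. Each device pushes the model sideways, so a model in the passage must be a balanced mixture of the devices' work. Such a mixture includes stale work, which pulls the model back.

### 5.3 A Matching Algorithm

**Algorithm 1 (Cached averaging).** The cache starts with $z_i=\omega_0-\nabla f_i(\omega_0)/L$. At epoch $h$:

1. Each $i\in S_h$ returns $\omega_{\tau_h}-\nabla f_i(\omega_{\tau_h})/L$. This replaces $z_i$ unless $z_i$ came from a later download.
2. The cloud updates (1) and takes a maximizer $p$.
3. It sets $\omega_h=(1-\alpha_h)\omega_{h-1}+\alpha_h\sum_i p_iz_i$, with $\alpha_h=(R_h-R_{h-1})/7$.

This is an online averaging scheme. It uses exact local gradients and stores one model per device.

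**Theorem 2.** *Suppose Assumption 1 holds and $\|\sum_i p_i\nabla f_i-\nabla F\|\le\eta$ everywhere, for all $p\in P$. On every trace, Algorithm 1 satisfies*
$$\min_{0\le h\le H}\|\nabla F(\omega_h)\|^2\le\frac{16L\Delta}{R_H+1}+2\eta^2 .$$

Under Assumption 2 we may take $P=P(\eta)$. The choice $P=\{u\}$, $\eta=0$ needs no heterogeneity assumption.

**Corollary 3.** *Fix $L,\Delta,\Sigma$ and a trace. There is a unique $\eta_*>0$ with $\eta_*^2\,(R_H(\eta_*)+1)=L\Delta$. Suppose Assumption 3 holds at level $\eta_*$. Then the best guarantee on $\min_h\|\nabla F(\omega_h)\|^2$ that an averaging scheme can give, over all losses satisfying Assumptions 1 and 2, lies between $\eta_*^2/136$ and $18\eta_*^2$.*

This answers (Q1). The numbers of local and gateway epochs matter only through the trace they produce.

### 5.4 Device Selection and Device-Gateway Association

Throughout this subsection, $0<\epsilon^2\le L\Delta/136$, and *success* means that a gateway or the cloud holds a model with $\|\nabla F\|<\epsilon$. Let $n_i$ be one plus the number of sessions that contain device $i$. Write $\mathrm{HM}=N/\sum_i n_i^{-1}$ for the harmonic mean.

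**Corollary 4.** *On the instance of Theorem 1 with $\Sigma=(10N\epsilon)^2\Pi$, success on a trace with all $|S_h|\le N/3$ requires $\mathrm{HM}\ge L\Delta/(680\epsilon^2)$.*

The harmonic mean is at most the arithmetic mean. So Async-HFL with $Z\le N/3$ and $\gamma\le1/(L+\rho)$ needs
$$HZ\ge N\Big(\frac{L\Delta}{680\epsilon^2}-1\Big),$$
whatever its value of $E$, its staleness function and its two management modules.

The next two theorems answer (Q2) and (Q3). They do not need Assumption 3.

**Theorem 5.** *Let $\zeta\ge20\epsilon$ and $m=\lfloor\min\{N/4,\ \zeta^2/(400\epsilon^2)\}\rfloor$. There are losses satisfying Assumption 1 and $\|\nabla f_i-\nabla F\|\le\zeta$ on which every averaging scheme needs at least*
$$m\Big(\frac{L\Delta}{136\epsilon^2}-2\Big)$$
*device uploads to succeed. On all losses satisfying these two conditions, minibatch gradient descent with uniform sampling achieves $\mathbb E\min_h\|\nabla F(\omega_h)\|^2\le\epsilon^2$ using $O(mL\Delta/\epsilon^2)$ uploads.*

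For a feasible association $\pi$ that gives $N_j$ devices to gateway $j$, define
$$A(\pi)=\frac1N\Big(\sum_i\ell_{i\pi(i)}+\sum_j\mu_jN_j^2\Big),\qquad A^*=\min_\pi A(\pi).$$
To compute $A^*$, match devices to slots $(j,k)$, $1\le k\le N$, at cost $\ell_{ij}+(2k-1)\mu_j$. A minimum-cost matching fills each gateway's slots in order, so its cost is $NA^*$.

**Theorem 6.** *Count time from the start of the warm-up, in the network model of Section 3.2.*

*(a) On the instance of Corollary 4, every averaging scheme needs time at least $A^*L\Delta/(2040\epsilon^2)$ to succeed, under any adaptive selection and re-association.*

*(b) For all losses satisfying Assumption 1, Algorithm 1 with $P=\{u\}$, a fixed optimal association and a periodic schedule produces a model with $\|\nabla F\|\le\epsilon$ by time $A^*(N+32L\Delta/\epsilon^2)$.*

The two bounds match up to a constant when $L\Delta/\epsilon^2\ge N$.

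## 6 Conclusion

For smooth non-convex losses and steps of at most $1/L$, effective rounds determine what averaging can achieve when no session is close to self-sufficient. Gradient information helps by identifying balanced weightings other than the uniform one. Under unrestricted heterogeneity, a fixed matching is optimal up to a constant at high accuracy. These are worst-case statements and do not contradict gains measured on particular datasets. We leave open the optimal wall-clock time for general $\Sigma$, and the optimal rate on each trace when the cloud cannot keep a cache.

## A Proof of Theorem 1

We construct the instance and then bound progress at the device, gateway and cloud levels. Throughout, $P=P(5\epsilon)$.

### A.1 The instance

Let $T=L\Delta/(4\epsilon^2)-1/2$ and $b_i=\Sigma^{1/2}e_i/\epsilon$. Then $\sum_i b_i=0$, and a probability vector $p$ lies in $P$ exactly when $\|\sum_i p_ib_i\|\le5$.

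Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=-\min\{1,(T+1-s)_+\}$. Let $\psi$ be the $C^1$ function that equals $0$ on $[0,1]$ and $1$ on $[3,\infty)$, with $\psi''=1$ on $(1,2)$ and $\psi''=-1$ on $(2,3)$. Put $\phi(y)=\psi(\|y\|)$. On $\mathbb R\times\mathbb R^N$, set
$$\hat F(s,y)=\chi(s)+(1+\sin s)\,\phi(y)+\tfrac12\|y\|^2,\qquad \hat f_i(s,y)=\hat F(s,y)-\langle b_i,y\rangle .$$

**Lemma 7 (Landscape).** *The gradient of $\hat F$ is $4$-Lipschitz, $\hat F(0)-\inf\hat F=T+1/2$, and $\partial_s\hat F\ge-2$. Moreover, $\|\nabla\hat F\|\ge1$ whenever $s\le T$.*

*Proof.* We have
$$\partial_s\hat F=\chi'(s)+\phi(y)\cos s,\qquad \nabla_y\hat F=y+(1+\sin s)\nabla\phi(y).$$
Here $0\le\phi\le1$, $\|\nabla\phi\|\le1$, and $\|\nabla^2\phi\|\le1$ almost everywhere. The diagonal Hessian blocks of $\hat F$ thus have norms at most $2$ and $3$, and the off-diagonal block has norm at most $1$. This gives the Lipschitz constant. The infimum is $-T-1/2$, attained at $(T+1,0)$.

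Let $s\le T$. If $\|y\|\le1$, then $\partial_s\hat F=-1$. Otherwise $\|\nabla_y\hat F\|\ge\|y\|>1$, because $\nabla\phi(y)$ is a nonnegative multiple of $y$. ∎

Take $\omega_0=0$ and
$$f_i(\omega)=\frac{4\epsilon^2}{L}\,\hat f_i\Big(\frac{L\omega}{4\epsilon}\Big).$$
Gradients are multiplied by $\epsilon$, so Assumptions 1 and 2 hold. In the coordinates $(s,y)=L\omega/(4\epsilon)$, a step is a gradient step on $\hat f_i$ of size $\gamma\le1/4$. It suffices to prove that every model has $s\le T$.

### A.2 Device steps

For $m\in\mathbb R_{\ge0}^N$, let $\mathcal K(m)$ be the set of points $(s,y)$ for which some probability vector $p$ satisfies
$$\Big\|y-\sum_i p_ib_i\Big\|\le2,\qquad s\le2+\langle p,m\rangle. \tag{3}$$
This set is convex and grows with $m$. It contains the origin, with $p=u$.

**Lemma 8 (Single-step Device).** *If $(s,y)\in\mathcal K(m)$ and $s\le m_i$, then a step of device $i$ stays in $\mathcal K(m)$.*

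*Proof.* The new point satisfies
$$y^+=(1-\gamma)y+\gamma\big(b_i-(1+\sin s)\nabla\phi(y)\big),$$
$$s^+\le s+2\gamma\le(1-\gamma)s+\gamma(m_i+2).$$
Since $\|(1+\sin s)\nabla\phi\|\le2$, both conditions in (3) hold with $p^+=(1-\gamma)p+\gamma e_i$. ∎

### A.3 Gateway steps

**Lemma 9 (All-steps Gateway).** *Let $W$ be a positive multiple of $2\pi$. Suppose $m_i=W$ for $i\in S$, and $\langle p,m\rangle\le W-5/2$ for all $p\in P$. Then $\mathcal K(m)\cap\{s\le W\}$ is closed under averaging and under steps of devices in $S$.*

*Proof.* The set is convex. By Lemma 8, steps stay in $\mathcal K(m)$. It remains to show $s^+\le W$.

If $\|y\|\le3$, the vector $p$ in (3) has $\|\sum_i p_ib_i\|\le5$, so $p\in P$. Then $s\le W-1/2$, and $s^+\le s+2\gamma\le W$.

If $\|y\|>3$, then $\partial_s\hat F(W,y)=\chi'(W)+1\ge0$. The map $s\mapsto s-\gamma\,\partial_s\hat F(s,y)$ is nondecreasing, because $\gamma\le1/4$. Hence $s^+\le W-\gamma\,\partial_s\hat F(W,y)\le W$. ∎

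### A.4 Cloud steps

For session $h$, write $\tau=\tau_h$ and define the lags and the gain by
$$\lambda_i=R_\tau+1-c_i(\tau),\qquad g_h=1-\min_{p\in P}\sum_{i\notin S_h}p_i\lambda_i .$$
By (1) and (2), $0\le\lambda_i\le R_\tau+1$ and $\min_{p\in P}\langle p,\lambda\rangle=1$. Thus $0\le g_h\le1$.

We also have $c_i(h)\ge R_\tau+1$ for $i\in S_h$, and $c_i(h)\ge R_\tau+1-\lambda_i$ for the other devices. Maximizing over $P$ gives
$$R_h\ge R_{\tau_h}+g_h. \tag{4}$$

Define
$$w_h=27(R_{\tau_h}+1)+18g_h,$$
and let $W_h$ be the least multiple of $2\pi$ that is at least $w_h$. By (4), $w_h\le27(R_h+1)$. Let $m_i(h)$ be the largest $W_k$ with $k\le h$ and $i\in S_k$, or $0$ if there is none.

**Lemma 10 (All-steps Cloud).** *Every model held at epoch $h$ lies in $\mathcal K(m(h))$ and has $s\le\max\{2\pi,W_1,\dots,W_h\}$.*

*Proof.* We use induction on $h$. Warm-up models lie in $\mathcal K(0)$ by Lemma 8 and have $s\le1/2$.

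Consider session $h$, with $\tau$ and $\lambda$ as above, and put $R=R_\tau$. For $k\le\tau$ we have $w_k\le27(R+1)\le w_h$, so $W_k\le W_h$. Let $m$ be $m(\tau)$ with the entries in $S_h$ raised to $W_h$. By induction, the session starts inside $\mathcal K(m)\cap\{s\le W_h\}$.

If $k\le\tau$ and $i\in S_k$, then $R_{\tau_k}+1\le c_i(\tau)=R+1-\lambda_i$. Together with (4), this gives
$$w_k=9(R_{\tau_k}+1)+18(R_{\tau_k}+g_k+1)\le27(R+1)-9\lambda_i .$$
Hence $m_i(\tau)\le27(R+1)-9\lambda_i+2\pi$. This also holds when $m_i(\tau)=0$, since $\lambda_i\le R+1$.

For $p\in P$, Assumption 3 gives $\sum_{i\notin S_h}p_i\ge1/2$. Therefore
$$W_h-\langle p,m\rangle\ \ge\sum_{i\notin S_h}p_i\,(18g_h+9\lambda_i-2\pi)\ \ge\ 9g_h+9(1-g_h)-2\pi\ >\ \tfrac52 .$$
By Lemma 9, the whole session stays in $\mathcal K(m)\cap\{s\le W_h\}$. Since $m\le m(h)$ and $m(h-1)\le m(h)$, both new and old models satisfy the claim. Averaging at the cloud preserves it by convexity. ∎

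### A.5 Completing the proof

By Lemma 10 and the hypothesis on $R_H$, every model has
$$s\le27(R_H+1)+2\pi\le34(R_H+1)-\tfrac12\le T .$$
Lemma 7 now gives $\|\nabla F\|\ge\epsilon$. ∎

## B Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** At epoch $h$, let $\omega_{t_i}$ be the model from which $z_i$ was computed. Then $t_i\le h-1$ and $R_{t_i}\ge c_i(h)-1$. Put
$$d_h=R_h-R_{h-1},\qquad v_h=L\Big(\omega_{h-1}-\sum_i p_iz_i\Big),\qquad \xi_h=v_h-\nabla F(\omega_{h-1}).$$
Thus $\omega_h=\omega_{h-1}-d_hv_h/(7L)$. Expanding $z_i$ and using smoothness gives
$$\|\xi_h\|\le\eta+2L\sum_i p_i\|\omega_{h-1}-\omega_{t_i}\| .$$

Let $V(\theta)=\|v_h\|$ on $(R_{h-1},R_h]$, and let $V=0$ outside $(0,R_H]$. Define
$$V^*(\theta)=\sup_{a<\theta}\frac1{\theta-a}\int_a^\theta V .$$
The one-sided Hardy–Littlewood inequality [26] states that $\int(V^*)^2\le4\int V^2$.

For $\theta\in(R_{h-1},R_h]$,
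$$\|\omega_{h-1}-\omega_{t_i}\|\le\frac1{7L}\int_{R_{t_i}}^{\theta}V\le\frac{\theta-R_{t_i}}{7L}\,V^*(\theta).$$
Also, $\sum_i p_i(\theta-R_{t_i})\le R_h-\langle p,c(h)\rangle+1=1$. Hence $\|\xi_h\|\le\eta+\frac27V^*(\theta)$. Squaring and integrating gives
$$\sum_h d_h\|\xi_h\|^2\le2\eta^2R_H+\frac{32}{49}\sum_h d_h\|v_h\|^2. \tag{5}$$

Smoothness of $F$ gives
$$F(\omega_h)\le F(\omega_{h-1})-\frac{\alpha_h}{2L}\Big(\|\nabla F(\omega_{h-1})\|^2+(1-\alpha_h)\|v_h\|^2-\|\xi_h\|^2\Big). \tag{6}$$
By (2), $1-\alpha_h\ge6/7>32/49$. Summing (6) and using (5), we obtain
$$\sum_h d_h\|\nabla F(\omega_{h-1})\|^2\le14L\Delta+2\eta^2R_H .$$
If $R_H\ge7$, divide by $R_H$ and use $14/R_H\le16/(R_H+1)$. Otherwise use $\|\nabla F(\omega_0)\|^2\le2L\Delta$. ∎

**Proof of Corollary 3.** The function $\max_{p\in P(\eta)}\langle p,c\rangle$ is nondecreasing and concave in $\eta$, hence continuous for $\eta>0$. It is also monotone in $c$ and $1$-Lipschitz in the sup norm. By induction, $R_H(\eta)\in[0,H]$ is continuous and nondecreasing for $\eta>0$. So $\eta_*$ exists and is unique.

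Theorem 2 with $P=P(\eta_*)$ gives the upper bound. For the lower bound, apply Theorem 1 with $\epsilon^2=\eta_*^2/136$, noting that $5\epsilon\le\eta_*$. ∎

## C Proofs for Selection and Association

**Proof of Corollary 4.** Every $p\in P(5\epsilon)$ satisfies $1/(2N)\le p_i\le3/(2N)$. So Assumption 3 holds when $|S_h|\le N/3$.

For $\theta\in(R_{h-1},R_h]$, let $a_i(\theta)=\theta+1-c_i(h)$. By (2), $a_i(\theta)\ge\theta-R_{h-1}\ge0$. The maximizer in (1) gives $\sum_i p_ia_i(\theta)\le1$, so $\frac1N\sum_i a_i(\theta)\le2$.

The stamp of device $i$ changes at most $n_i-1$ times. Thus $(0,R_H]$ splits into at most $n_i$ intervals, on each of which $a_i$ is nonnegative and has slope $1$. By Cauchy–Schwarz,
$$\int_0^{R_H}a_i(\theta)\,d\theta\ge\frac{R_H^2}{2n_i}.$$
Averaging over $i$ gives $R_H\le4\,\mathrm{HM}$. Since $\mathrm{HM}\ge1$, Theorem 1 shows that success requires $5\,\mathrm{HM}\ge L\Delta/(136\epsilon^2)$. ∎

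**Proof of Theorem 5.** Use Theorem 1 with $\Sigma=\zeta^2\Pi$. Order the $U$ uploads after the warm-up by completion time, and split them into consecutive blocks of at most $m$. Treat block $h$ as a session with $\tau_h=h-1$. This only makes more models available.

For $p\in P(5\epsilon)$,
$$p(S_h)\le\frac mN+\frac{5\epsilon\sqrt m}{\zeta}\le\frac12 .$$
By (2), $R_H\le H=\lceil U/m\rceil$. Theorem 1 then gives the lower bound.

For the upper bound, sample $m'=\min\{N,\lceil2\zeta^2/\epsilon^2\rceil\}=O(m)$ devices without replacement in each round, and average one step of size $1/L$ from each. The gradient error has second moment at most $\epsilon^2/2$. By (6) with $\alpha_h=1$, $\lceil4L\Delta/\epsilon^2\rceil$ rounds suffice. ∎

**Proof of Theorem 6(a).** Suppose success occurs at time $t$. Treat each job completed after the warm-up as a one-device session with $\tau_h=h-1$, so that Corollary 4 applies.

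Let $n_{ij}$ count the jobs completed on link $(i,j)$, including the warm-up. Then $n_i=\sum_j n_{ij}$, and the network constraints imply
$$\sum_j n_{ij}\ell_{ij}\le t,\qquad \mu_j\sum_i n_{ij}\le t .$$

Assign device $i$ to gateway $j$ with probability $n_{ij}/n_i$, independently across devices. Put $Q=t\sum_i n_i^{-1}$ and $x_j=\mathbb E N_j=\sum_i n_{ij}/n_i$. Since $\mu_j\le\ell_{ij}$,
$$\sum_j\mu_jx_j\le\mathbb E\sum_i\ell_{i\pi(i)}\le Q .$$
By Cauchy–Schwarz,
$$\sum_j\mu_jx_j^2\le\sum_j\mu_j\Big(\sum_i n_{ij}\Big)\Big(\sum_i\frac{n_{ij}}{n_i^2}\Big)\le Q .$$
Independence gives $\mathbb E N_j^2\le x_j^2+x_j$. Hence $NA^*\le3Q$, that is, $t\ge A^*\,\mathrm{HM}/3$. Corollary 4 completes the proof. ∎

**Proof of Theorem 6(b).** Fix an optimal $\pi$. Give each job of device $i$ the duration $T_i=\ell_{ij}+\mu_jN_j$, where $j=\pi(i)$. The rate at gateway $j$ is at most $N_jM/(\mu_jN_j)=B_j$. The mean of the $T_i$ is $A^*$, so the warm-up takes at most $NA^*$.

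Restart time at $0$ after the warm-up. Each device runs jobs back to back, starting each from the current cloud model, and gateways forward the results at once. Let $R(t)$ be the number of effective rounds after all deliveries up to time $t$. We claim that
$$R(t)+1\ge\frac{t}{2A^*},$$
and prove it by induction on $\lfloor t/\min_i T_i\rfloor$.

If $t\ge T_i$, the latest delivered job of device $i$ started at a time $t'\in(t-2T_i,\,t-T_i]$. Its stamp therefore satisfies
$$c_i\ge R(t')+1\ge\frac{t-2T_i}{2A^*}.$$
If $t<T_i$, the right-hand side is negative, so $c_i$ obeys the same bound. Averaging over $i$ proves the claim.

At $t=32A^*L\Delta/\epsilon^2$, Theorem 2 with $\eta=0$ gives a model with $\|\nabla F\|\le\epsilon$. ∎
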